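\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\Eh}{\widehat E}
\newcommand{\eps}{\varepsilon}
\begin{document}
\parindent0mm \parskip0.35cm

{\LARGE\bf On the correspondence from Bayesian log-linear model determination to logistic regression: a threshold at $\pi$}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Suppose that $N$ subjects are classified by a binary outcome and $P$ binary covariates. The known correspondence from Bayesian log-linear modelling to logistic regression uses a model with all $2^P$ covariate terms. We study what remains when the model is determined from the data, among hierarchical models with unit information $g$-priors and a prior penalty on model size. The covariate distribution is arbitrary, subject to a non-degenerate design. The logistic regression has bounded order and intercept, and a weighted $\ell_1$ norm of its other coefficients is at most $W$. For main effects, this bounds the odds ratio between any two covariate profiles by $e^{2W}$. Let $P$ and the penalties be at most $N^{o(1)}$, and let the number of cells be at least a power of $N$. We prove that the log-linear posterior recovers the logistic regression uniformly at rate $N^{-1/2+o(1)}$ if and only if $W\le\pi$. The same condition decides whether some such penalty selects the regression terms consistently, for effects polynomially larger than $N^{-1/2}$. Above $\pi$ a slower polynomial rate survives, and an irrelevant covariate can receive overwhelming posterior support. For main effects and $N^\alpha$ cells, $\alpha<1/2$, we obtain the exact exponent.

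\section{Introduction}

Consider binary factors $Y,X_1,\dots,X_P$, with levels coded as $\pm1$. A cell of their contingency table is written $(y,x)$, and we set $x_0=y$. For $T\subseteq\{0,\dots,P\}$, let $\chi_T=\prod_{j\in T}x_j$. A hierarchical log-linear model $M$ is a family of non-empty sets, called terms, that contains all non-empty subsets of its members. Its cell probabilities are
\[
q(y,x)\propto\exp\Big\{\sum_{T\in M}\lambda_T\chi_T\Big\}.
\]
The terms that involve $Y$ define a logistic regression,
\[
\log\frac{q(1,x)}{q(-1,x)}=\sum_{T\subseteq\{1,\dots,P\}}\beta_T\chi_T(x),\qquad \beta_T=2\lambda_{T\cup\{0\}},
\]
where absent terms have coefficient zero. For example, with three covariates, both
\[
YX_1+YX_2+YX_3+X_1X_2X_3 \tag{M1}
\]
and
\[
YX_1+YX_2+YX_3+X_1X_2 \tag{M2}
\]
imply a regression on three main effects. Model (M1) leaves the distribution of the covariates free. Model (M2) restricts it, so its fitted $\beta$ is partly used to explain associations among the covariates.

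For models of type (M1), Papathomas (2018) showed that the log-linear $g$-prior implies the logistic $g$-prior, and derived a large-sample agreement of the two posteriors. Jing and Papathomas (2020) give the corresponding results for maximum likelihood. Such models have more than $2^P$ parameters. In practice the model is usually determined from the data (Dellaportas and Forster 1999), and for very large tables a reduced model is a necessity (Vinciotti and Wit 2026). Papathomas (2018, Section 5) suggested that one model determination analysis might supply useful regressions for all the binary factors, and cautioned that his results do not justify this. We study that question here.

For a fixed distribution on a fixed table, consistency of model selection gives a positive answer. The difficulty arises when the table is large and the covariates follow no simple model. The posterior then omits many real interactions, and it need not be close to the true joint distribution.

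Our contribution has three parts. They are stated in terms of a bound $W$ on a weighted $\ell_1$ norm of the logistic coefficients, under the conditions on the prior and the design in Sections 2 and 3.

First, Theorem 1 shows that model determination can take the place of saturation. Let the regression have $D$ coefficients, with $D^2\log N/N\to0$, and let the penalty per term be $O(\log N)$. If $W<\pi$, the log-linear posterior has error of order $(D\log N/N)^{1/2}$, against $(D/N)^{1/2}$ for the direct logistic analysis. The table may have exponentially more cells than subjects. For $W>\pi$ the bound becomes $D^{1/2}(\log N/N)^{\pi/(2W)}$, under a stronger limit on $D$.

Second, Theorem 2 concerns the presence of terms. If $W\le\pi$, $P=N^{o(1)}$, and the non-zero effects are not too small, an additional penalty of size $N^{o(1)}$ on terms involving $Y$ makes the posterior select the correct regression.

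Third, Theorem 3 shows that the near-parametric rate and consistent selection both fail for every $W>\pi$. This happens even when the logistic model is true and every cell is well populated. For main effects in tables with $N^\alpha$ cells, $\alpha<1/2$, the upper and lower bounds have the same exponent.

Exact agreement of joint and conditional analyses has been studied through collapsibility (Asmussen and Edwards 1983) and through independence properties of the prior (Byrne and Dawid 2014; Stern et al.\ 2026). It is also known that model selection and adaptive priors can bias inference on a parameter of interest (Leeb and P\"otscher 2005; Rivoirard and Rousseau 2012). We know of no earlier bound for log-linear model determination that is uniform over covariate distributions in large tables, and of no earlier occurrence of the threshold.

Several ideas in the proofs come from elsewhere. A log-linear fit can be improved by adding any feature whose mean it misses. This is the basis of feature induction (Della Pietra et al.\ 1997) and of regularized maximum entropy (Dud\'ik et al.\ 2007). We turn it into a posterior statement by shifting the parameter, in the spirit of Castillo and Rousseau (2015). The use of Fourier $\ell_1$ norms to pass from approximate moments to other expectations is standard for small-bias distributions (Naor and Naor 1993); see Bruck and Smolensky (1992) for such norms and threshold functions. Bounding a function of $u$ through norms of $e^{itu}$ goes back at least to Helson et al.\ (1959). Our counterexample is built from a classical Riesz product with imaginary coefficients.

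Section 2 specifies the priors. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their limits. Proofs are in the Appendix.

\section{The $g$-prior and the prior on the model space}

Fix an integer $d\ge1$. Let $\U$ consist of the subsets of $\{1,\dots,P\}$ with at most $d$ elements, including $\emptyset$, and let $D=|\U|$. The case $d=1$ is the regression on main effects. We write $|\cdot|$ for both cardinality and Euclidean norm.

\underline{Log-linear regression:} We use the multinomial likelihood, which is equivalent to the Poisson likelihood with a flat prior on the intercept (Forster 2010). With $n_{ll}$ cells and design matrix $X_{ll}$, the $g$-prior has covariance $(gn_{ll}/N)(X_{ll}^\top X_{ll})^{-1}$ (Ntzoufras et al.\ 2003). We take the unit information value $g=N$. The columns $\chi_T$ are orthogonal, so the $\lambda_T$, $T\in M$, are independent $N(0,1)$.

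\underline{Logistic regression:} Write $u_\beta=\sum_{T\in\U}\beta_T\chi_T$ for the log-odds, and $f_\beta=\tanh(u_\beta/2)$ for the conditional mean of $Y$. The unit information prior of Papathomas (2018) is $\beta\sim N(0,4I)$. We denote the resulting posterior by $\Pi_{lt}$.

For a distribution $q$ on the table, let $\beta(q)$ solve the score equations
\begin{equation}
E_q[(y-f_\beta)\chi_T]=0,\qquad T\in\U. \label{score}
\end{equation}
It is the logistic regression fitted to $q$, and it exists uniquely when all cells have positive probability.

\underline{The model space:} For a model $M$, let $\U(M)=\{T\subseteq\{1,\dots,P\}:T\cup\{0\}\in M\}$ list the terms of its implied regression. We consider two spaces. The space $\M_d$ contains the hierarchical models with $\U(M)\subseteq\U$. Interactions among covariates are unrestricted, and $\beta_T(q)=2\lambda_{T\cup\{0\}}$. The space $\M$ contains all hierarchical models, and there $\beta(q)$ is obtained from (\ref{score}). In either space, $M$ has prior probability proportional to
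\[
\exp\{-\gamma|M|-\gamma'|\U(M)|\},\qquad \gamma,\gamma'\ge0.
\]
We denote the joint posterior of $(M,\lambda)$ by $\Pi$, and write $\beta=\beta(q)$ under $\Pi$.

The quantities $P,\gamma,\gamma'$ may depend on $N$. Throughout, we assume that one of the following holds for all large $N$:
\begin{equation}
\gamma\ge2+\log(P+1),\qquad\mbox{or}\qquad 2^P\le N^{\alpha_0}\mbox{ for a fixed }\alpha_0<1/2. \label{prior}
\end{equation}
The first is a multiplicity correction of the usual type (Castillo et al.\ 2015). The second allows equally likely models when the table is not too large.

\section{Correspondence from log-linear model determination to logistic regression}

Define the width of a logistic regression as
\[
w(\beta)=\sum_{T\in\U}(2^{|T|}-1)^{1/2}\,|\beta_T|.
\]
The intercept has weight zero and a main effect has weight one. For $d=1$, the largest odds ratio between two covariate profiles is $e^{2w(\beta)}$. Width $\pi$ then corresponds to an odds ratio of about 535.

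Fix $W>0$, $B>0$ and $0<\nu<1$. Let $\mathcal P(W)$ contain the distributions $p$ on the table such that:
\begin{itemize}
\item the matrix $\Gamma_p=(E_p\chi_T\chi_{T'})_{T,T'\in\U}$ has smallest eigenvalue at least $\nu$;
\item $\beta(p)$ exists, with $|\beta_\emptyset(p)|\le B$ and $w(\beta(p))\le W$.
\end{itemize}
The data are $N$ independent observations from $p$. We assume no sparse log-linear model for $p$, and the logistic model need not be true.

We say that a posterior {\it recovers the regression at rate} $\delta_N$ if, for every $K_N\to\infty$, the expected posterior probability of $|\beta-\beta(p)|>K_N\delta_N$ tends to zero uniformly over $p\in\mathcal P(W)$. For $W>\pi$, put
\begin{equation}
c(W)=\frac12\log\frac{2W^2}{W^2+\pi^2}-\frac{\pi}{W}\Big(\frac\pi4-\arctan\frac{\pi}{W}\Big). \label{cW}
\end{equation}
This increases from $0$ to $\frac12\log2$ as $W$ goes from $\pi$ to $\infty$.

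{\bf Theorem 1:} Consider either model space. Let $\eps^2=(\gamma+\gamma'+\log N)/N$, and
\[
r_N=\begin{cases}\eps,&W<\pi,\\ \eps\log N,&W=\pi,\\ \eps^{\pi/W},&W>\pi.\end{cases}
\]
When $d=1$ and $W>\pi$, one may instead take $r_N=\eps Pe^{c(W)P}$. If $Dr_N\to0$, then $\Pi$ recovers the regression at rate $D^{1/2}r_N$, and $\Pi_{lt}$ recovers it at rate $(D/N)^{1/2}$.

{\it Proof:} For every data set, the posterior reproduces the empirical mean of a bounded function of $k$ covariates with error $O(2^{k/2}\eps)$. We expand $f_{\beta(p)}$ into such functions. The total error is governed by $\int^\infty e^{(W-\pi)t}dt$, where $\pi$ is the distance from the real line to the poles of the logistic function. Details are in the Appendix.

With the space $\M$ and $\gamma'=0$, the analysis treats all factors alike. Theorem 1 then applies, from one posterior, to each factor whose regression satisfies its conditions.

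We now turn to the presence of terms. Let $\U_p$ consist of the sets $T$ with $\beta_T(p)\ne0$, together with their subsets. For $0<\eta<1/2$, let $\mathcal P_\eta(W)$ be the part of $\mathcal P(W)$ where every non-zero $\beta_T(p)$ has absolute value at least $N^{-1/2+\eta}$. We say that {\it selection is consistent} if, for each such $\eta$, $E_p\Pi\{\U(M)=\U_p\}\to1$ uniformly over $\mathcal P_\eta(W)$.

{\bf Theorem 2:} Consider $\M_d$, with $W\le\pi$ and $P+\gamma+\gamma'=N^{o(1)}$. If $\gamma'\ge D^2(\gamma+\log N)(\log N)^3$, then selection is consistent.

{\it Proof:} By Theorem 1 the true terms are retained, and the others have small coefficients. Deleting the latter costs less likelihood than it saves in penalty. See the Appendix.

{\bf Theorem 3:} Let $W>\pi$, $P+\gamma+\gamma'=N^{o(1)}$, and $2^P\ge N^\alpha$ for a fixed $0<\alpha<1/2$. There are $a>0$ and, for large $N$, distributions $p_N\in\mathcal P(W)$ with the following properties. The logistic model is true, with non-zero coefficients of order $1/\log N$. All cell probabilities are within a constant factor of $2^{-P-1}$. The outcome is independent of $X_P$ given the other covariates. However, with $p_N$-probability tending to one:
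\begin{itemize}
\item[(i)] in either model space, $\Pi\{\mbox{the term }YX_P\mbox{ is absent}\}\le\exp(-N^{2a})$;
\item[(ii)] in $\M_d$, $\Pi\{\beta_{\{P\}}\le N^{-1/2+a}\}\le\exp(-N^{2a})$.
\end{itemize}
For $d=1$, any $0<a<\alpha c(W)/\log2$ may be used.

{\it Proof:} We give $X_P$ many interactions with the other covariates, so weak that no hierarchical family of them repays its cost. Their signs are arranged so that they add up in the $YX_P$ margin. The construction and the posterior bounds are in the Appendix.

Under the same $p_N$, Theorem 1 shows that the direct logistic analysis places $\beta_{\{P\}}$ within $N^{-1/2+o(1)}$ of zero. The two posteriors in (ii) are therefore asymptotically disjoint.

{\bf Corollary 1:} Consider $\M_d$, with $P+\gamma=N^{o(1)}$ and $2^P\ge N^\alpha$ for some fixed $\alpha>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $W\le\pi$.
\item[(b)] With $\gamma'=0$, $\Pi$ recovers the regression at rate $N^{-1/2+\eta}$ for every $\eta>0$.
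\item[(c)] Selection is consistent for some $\gamma'\le N^{o(1)}$.
\end{itemize}

Indeed, $D=N^{o(1)}$, so (a) implies (b) and (c) by Theorems 1 and 2. If $W>\pi$, apply Theorem 3, reducing $\alpha$ if necessary. Part (ii) contradicts (b) for $\eta<a$, and part (i) contradicts (c).

{\bf Corollary 2:} Consider $\M_1$, with $W>\pi$, $\gamma+\gamma'\le N^{o(1)}$, and $2^P=N^{\alpha+o(1)}$ for some $0<\alpha<1/2$. Put
\[
s^*=\frac12-\frac{\alpha\,c(W)}{\log2}.
\]
Then $\Pi$ recovers the regression at rate $N^{-s}$ for every $s<s^*$, and for no $s>s^*$.

The first claim is Theorem 1 with $r_N=\eps Pe^{c(W)P}=N^{-s^*+o(1)}$. The second is Theorem 3(ii), applied with values slightly smaller than $\alpha$.

\section{Illustrations}

\subsection{A constructed table}

Let $k$ covariates each have coefficient $W/k$, with zero intercept, so that $u=(W/k)\sum_{j\le k}x_j$. Add a balanced covariate $X_P$ that has no effect on $Y$ and is initially independent of the others. Now perturb the density of the covariates, relative to the uniform distribution, by
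\[
\theta x_PR,\qquad R=\mbox{Im}\prod_{j\le k}(1+ix_j),
\]
for small $\theta>0$. No covariate moment $E\chi_T$ changes by more than $\theta$. The moment $E(YX_P)$ changes by $\theta I_k$, where, by (\ref{Ik}) in the Appendix,
\[
I_k=\int_0^\infty\frac{(\cos\tau+\sin\tau)^k-(\cos\tau-\sin\tau)^k}{\sinh\pi t}\,dt,\qquad \tau=\frac{tW}{k}.
\]
The numerator has absolute value at most $2tWe^{tW}$, and tends to $2\sinh tW$. For $W<\pi$, dominated convergence gives $I_k\to\tan(W/2)$. The amplification is thus bounded in the number of covariates, with a limit that diverges at $W=\pi$. For $W>\pi$ it grows exponentially in $k$. In the setting of Corollary 2, the worst-case error is inflated by the number of cells raised to the power in Table 1.

\begin{center}
{\bf Table 1:} Inflation exponent for a regression on main effects.\\[2mm]
\begin{tabular}{cccccc}
\hline
$W$&$\le\pi$&$1.5\pi$&$2\pi$&$4\pi$&$\to\infty$\\
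Exponent&0&0.045&0.107&0.261&0.5\\
\hline
\end{tabular}
\end{center}

\subsection{Two published analyses}

For the heart disease data of Edwards and Havr\'anek (1985), Jing and Papathomas (2020) report corner point estimates $0.550$, $-0.368$ and $0.489$ in the regression of $A$ on $C$, $D$ and $E$. The $\pm1$ coding halves these, giving width $0.70$. For the simulated regression $AB+CD+E$ of Papathomas (2018, Table 1), the midpoints of the credible intervals give a width of about $2.6$. Both fitted regressions lie below the threshold. These values only indicate scale, since our theorems are asymptotic.

\section{Discussion}

Within the setting of Section 3, an investigator does not need a correct model for the covariates in order to obtain a consistent logistic regression from a log-linear analysis. Model determination includes enough covariate terms to control the logistic score. Whether it does so at nearly the parametric rate depends on the total size of the effects. Many small effects can exceed the threshold, as they do in Theorem 3.

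Our results concern rates and the selection of terms. They do not assert that credible intervals coincide, and the penalty in Theorem 2 is sufficient rather than minimal. For $W>\pi$, we have the exact exponent only in the setting of Corollary 2. In the space $\M$, Theorem 3 gives a spurious term, but no lower bound on the error of the projected coefficients $\beta(q)$.

The argument uses the fact that a term of order $k$ can be added to any hierarchical model with at most $2^k$ new parameters. This is false for graphical models, where one new edge may complete many cliques. Graphical model spaces, factors with more levels, and mixtures of $g$-priors remain to be studied.

\section*{Appendix}

Put $n=P+1$. We write $E_0$ for expectation under the uniform distribution on cells, and $\Eh$ for the empirical mean. Constants $C$ and $c_0,c_1$ are positive and depend only on $d,W,B,\nu$, and on $\alpha$ in the last proof. We take $N$ large.

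{\it There are at most $(en)^j$ hierarchical models with $j$ terms.} To see this, arrange all sets in a tree rooted at $\emptyset$, in which the parent of a set is obtained by deleting its largest element. A model, together with the root, is a subtree with $j+1$ nodes. Listing the children present at each node, in breadth-first order, encodes it by a binary string of length $n(j+1)$ with $j$ ones. There are at most $n^j(j+1)^j/j!\le(en)^j$ such strings.

{\it\bf Proof of Theorem 1:} Regard $\lambda$ as a vector indexed by all non-empty sets, and put $H=\sum_T\lambda_T\chi_T$. For a real function $\phi$ on the table, define
\[
G(\phi)=\Eh\phi-E_q\phi-N^{-1}E_0(H\phi).
\]
This is linear in $\phi$ and random under $\Pi$.

{\bf Lemma 1:} For every data set, $E_\Pi|\lambda|^2\le14NP$. Moreover, let $S\subseteq\{1,\dots,P\}$, or $S=T\cup\{0\}$ with $T\in\U$. If $\phi$ depends only on the factors in $S$, then
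\[
\{E_\Pi G(\phi)^2\}^{1/2}\le4\eps\,2^{|S|/2}\|\phi\|_\infty .
\]

{\it Proof:} The likelihood is at most one, and equals $2^{-nN}$ for the empty model. Hence
\[
E_\Pi e^{|\lambda|^2/4}\le2^{nN}\sum_Me^{-\gamma|M|}2^{|M|/2}.
\]
Under the first alternative in (\ref{prior}), the sum is at most $\sum_j(\sqrt2/e)^j<3$. Under the second, there are at most $2N$ possible terms, and the sum is at most $8^N$. Jensen's inequality gives the first claim.

Let $U(\lambda)$ be the log-likelihood minus $|\lambda|^2/2$. On the parameter space of $M$, the posterior has Lebesgue density proportional to
\begin{equation}
e^{-\gamma|M|-\gamma'|\U(M)|}(2\pi)^{-|M|/2}e^{U(\lambda)}. \label{dens}
\end{equation}
Let $\tilde\phi=(E_0\phi\chi_T)_{T\ne\emptyset}$. In the direction $\tilde\phi$, the first derivative of $U$ is $NG(\phi)$. The second is $-N\mbox{Var}_q\phi-|\tilde\phi|^2\ge-2N\|\phi\|_\infty^2$. Therefore, for all $\lambda$ and $\phi$,
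\begin{equation}
U(\lambda+\tilde\phi)\ge U(\lambda)+NG(\phi)-N\|\phi\|_\infty^2. \label{smooth}
\end{equation}
Taking $\phi=v\chi_T$ and integrating over $v$ shows that the integral of $e^U$ along any coordinate line through $\lambda$ is at least $(\pi/N)^{1/2}e^{U(\lambda)}$. By iteration, for any set $J$ of coordinates,
\begin{equation}
\int_{\mathbb R^J}e^{U(\lambda+v)}dv\ge(\pi/N)^{|J|/2}e^{U(\lambda)}. \label{line}
\end{equation}

Now let $\phi$ be as in the statement, with $\|\phi\|_\infty=1$, and fix $z>0$. Obtain $M'$ from $M$ by adding all non-empty subsets of $S$, and put $J=M'\setminus M$. The model $M'$ belongs to the model space, and its parameter space is invariant under translation by $z\tilde\phi/2$. By (\ref{line}) and (\ref{smooth}),
\[
\int_{\mathbb R^{M'}}e^U\ge(\pi/N)^{|J|/2}\int_{\mathbb R^M}e^{U(\lambda+z\tilde\phi/2)}d\lambda
\ge(\pi/N)^{|J|/2}e^{Nz^2/4}\int_{\mathbb R^M\cap\{G(\phi)\ge z\}}e^U.
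\]
With (\ref{dens}), this gives
\[
\Pi\{M,\ G(\phi)\ge z\}\le\big(e^{\gamma+\gamma'}\sqrt{2N}\big)^{|J|}e^{-Nz^2/4}\,\Pi(M').
\]
Put $m=2^{|S|}$. Then $|J|\le m$, and at most $2^m$ models give the same $M'$. Sum over $M$ and repeat for $-\phi$. Since $\gamma+\gamma'+\frac12\log(8N)\le N\eps^2$,
\[
\Pi\{|G(\phi)|\ge z\}\le2\exp(mN\eps^2-Nz^2/4).
\]
Integration yields $E_\Pi G(\phi)^2\le4m\eps^2+4(1+\log2)/N\le16m\eps^2$. \hfill$\square$

For a complex function $\phi$ of the covariates, define
\[
\|\phi\|_*=\inf\sum_S2^{|S|/2}\|\phi_S\|_\infty,
\]
where the infimum is over decompositions $\phi=\sum_S\phi_S$ in which $\phi_S$ depends only on the covariates in $S$. This is a norm, and $\|\phi\psi\|_*\le\|\phi\|_*\|\psi\|_*$. Taking real or imaginary parts does not increase it. For real $\phi$, Lemma 1 and Minkowski's inequality give
\begin{equation}
\{E_\Pi G(\phi)^2\}^{1/2}\le4\eps\|\phi\|_*. \label{star}
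\end{equation}

{\bf Lemma 2:} If $|b_\emptyset|\le B$ and $w(b)\le W$, then $f_b=f_1+f_2$, with real $f_1,f_2$ such that
\[
\eps\|f_1\|_*+\|f_2\|_\infty\le Cr_N,\qquad\|f_1\|_\infty\le2.
\]

{\it Proof:} Let $T\ne\emptyset$ and $\omega=(2^{|T|}-1)^{1/2}$. For $0\le\tau\le\arctan\omega$, write
\[
e^{i\tau\chi_T}=(\cos\tau-\omega^{-1}\sin\tau)+(\omega^{-1}+i\chi_T)\sin\tau .
\]
The first part is a non-negative constant. The second has modulus $2^{|T|/2}\omega^{-1}\sin\tau$. Thus
\begin{equation}
\|e^{i\tau\chi_T}\|_*\le\cos\tau+\omega\sin\tau\le e^{\omega\tau}. \label{one}
\end{equation}
Taking conjugates and powers extends the bound $e^{\omega|\tau|}$ to all real $\tau$. With $u=u_b$, it follows that $\|e^{itu}\|_*\le e^{W|t|}$. Also $\|u\|_*\le B+\sqrt2W$ and $\sin tu=\int_0^tu\cos(su)\,ds$. Hence $\|\sin tu\|_*\le Ct$ for $0\le t\le1$.

We use the classical identity
\begin{equation}
\tanh(u/2)=2\int_0^\infty\frac{\sin tu}{\sinh\pi t}\,dt. \label{tanh}
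\end{equation}
Let $f_1$ be the contribution of $[0,t_0]$, where $1\le t_0\le\infty$, and let $f_2$ be the remainder. Then $\|f_2\|_\infty\le\min(1,Ce^{-\pi t_0})$, so $\|f_1\|_\infty\le2$, and
\begin{equation}
\|f_1\|_*\le C+C\int_1^{t_0}e^{-\pi t}\|e^{itu}\|_*\,dt\le C+C\int_1^{t_0}e^{(W-\pi)t}dt. \label{f1}
\end{equation}
Choose $t_0=\infty$ if $W<\pi$, and $t_0=W^{-1}\log(1/\eps)$ otherwise. This gives the three general values of $r_N$.

Now let $d=1$ and $W>\pi$. Put $\kappa(\tau)=\cos\tau+\sin\tau$ on $[0,\pi/4]$, and $\kappa(\tau)=\sqrt2$ for larger $\tau$. By (\ref{one}) and the trivial decomposition, $\|e^{i\tau x_j}\|_*\le\kappa(|\tau|)$. As $\log\kappa$ is concave and non-decreasing,
\[
\|e^{itu}\|_*\le\kappa(tW/P)^P.
\]
The function $\log\kappa(\tau)-\pi\tau/W$ is maximal at $\tau=\pi/4-\arctan(\pi/W)$, where it equals $c(W)$. The first integrand in (\ref{f1}) is therefore at most $\min(e^{c(W)P},2^{P/2}e^{-\pi t})$. Take $t_0=\infty$ and split the integral at $P$. This gives $\|f_1\|_*\le CPe^{c(W)P}$. \hfill$\square$

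{\bf Lemma 3:} Let $b$ be as in Lemma 2, and let $\mu$ be a distribution for which $\Gamma_\mu$ has smallest eigenvalue at least $\nu/2$. If
\[
E_\mu[(f_\beta-f_b)(u_\beta-u_b)]\le s|\beta-b|\qquad\mbox{and}\qquad 0\le s\sqrt D\le c_1,
\]
then $|\beta-b|\le Cs$.

{\it Proof:} Put $z=u_\beta-u_b$ and $\Delta=|\beta-b|$, so that $\|z\|_\infty\le\sqrt D\Delta$. Since $\|u_b\|_\infty\le B+W$, we have $(f_\beta-f_b)z\ge c_0z^2/(1+|z|)$. Therefore
\[
\frac{c_0\nu\Delta^2}{2(1+\sqrt D\Delta)}\le s\Delta.
\]
The claim follows with $c_1=c_0\nu/4$. \hfill$\square$

\underline{The log-linear posterior:} Fix $p\in\mathcal P(W)$ and $b=\beta(p)$. Let $\mathbb E$ denote expectation over both the data and $\Pi$. For $T\in\U$, set $\sigma_T=E_q[(y-f_b)\chi_T]$. With the decomposition in Lemma 2,
\begin{align*}
\sigma_T={}&\Eh[(y-f_b)\chi_T]-G\big((y-f_1)\chi_T\big)\\
&-N^{-1}E_0[H(y-f_1)\chi_T]+(\Eh-E_q)(f_2\chi_T).
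\end{align*}
We bound the four terms as vectors indexed by $\U$.
\begin{itemize}
\item By (\ref{score}), the first has expected norm at most $2(D/N)^{1/2}$.
\item By Lemma 1, (\ref{star}) and $\|f_1\chi_T\|_*\le2^{d/2}\|f_1\|_*$, the second has expected norm at most $CD^{1/2}r_N$.
\item By Bessel's inequality, the third has norm at most $3|\lambda|/N$, whose expectation is at most $C(P/N)^{1/2}$.
\item The fourth has norm at most $CD^{1/2}r_N$.
\end{itemize}
Since $P\le D$ and $\eps\le r_N$, we obtain $\mathbb E|\sigma|\le CD^{1/2}r_N$.

Next, for a unit vector $v\in\mathbb R^{\U}$,
\[
v^\top(\Gamma_q-\Gamma_p)v=(\Eh-E_p)u_v^2-G(u_v^2)-N^{-1}E_0(Hu_v^2).
\]
The first two terms are quadratic forms in $v$. Their matrices have entries $(\Eh-E_p)\chi_T\chi_{T'}$ and $G(\chi_T\chi_{T'})$, so their expected Frobenius norms are at most $CD\eps$. The last term is at most $|\lambda|\sqrt D/N$ in absolute value. Hence the operator norm of $\Gamma_q-\Gamma_p$ has expectation at most $CD\eps\to0$.

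With probability tending to one, therefore, $\Gamma_q$ has smallest eigenvalue at least $\nu/2$, and $|\sigma|\sqrt D\le c_1$. The equations (\ref{score}) for $\beta=\beta(q)$ give
\[
E_q[(f_\beta-f_b)(u_\beta-u_b)]=\sigma^\top(\beta-b).
\]
Lemma 3 yields $|\beta-b|\le C|\sigma|$, and Markov's inequality gives the rate. All bounds are uniform in $p$.

\underline{The logistic posterior:} Its density is proportional to $e^{-V}$, where
\[
\partial_TV=\tfrac N2\Eh[(f_\beta-y)\chi_T]+\tfrac14\beta_T,\qquad \partial_T^2V\le(N+1)/4.
\]
Integration by parts gives $E_{\Pi_{lt}}|\nabla V|^2=E_{\Pi_{lt}}\sum_T\partial_T^2V\le DN$. Also $E_p|\nabla V(b)|^2\le CDN$. Furthermore,
\[
\Eh[(f_\beta-f_b)(u_\beta-u_b)]\le\tfrac2N|\nabla V(\beta)-\nabla V(b)|\,|\beta-b|.
\]
The empirical version of $\Gamma_p$ was controlled above. Lemma 3, applied to the empirical distribution, gives the rate $(D/N)^{1/2}$. \hfill$\square$

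{\it\bf Proof of Theorem 2:} Let $p\in\mathcal P_\eta(W)$ and $b=\beta(p)$. The rate in Theorem 1 is $N^{-1/2+o(1)}$. With posterior probability tending to one, therefore, $\beta_T\ne0$ whenever $b_T\ne0$. In that case $\U(M)\supseteq\U_p$. It remains to exclude strict inclusion.

Let $\Pi_0$ be the posterior with $\gamma'=0$, and put
\[
\rho^2=D(\gamma+\log N)(\log N)^{5/2}/N.
\]
Apply Theorem 1 and Lemma 1 to $\Pi_0$. With probability tending to one, uniformly in $p$, it gives mass at least $1/2$ to the event
\[
\mathcal E=\Big\{\U(M)\supseteq\U_p,\quad|\beta-b|\le\rho,\quad\sum_{T\in\U}G(y\chi_T)^2\le\rho^2\Big\}.
\]
On $\mathcal E$, delete from $M$ the terms $T\cup\{0\}$ with $T\notin\U_p$. The resulting model is hierarchical and implies exactly the regression $\U_p$. The deleted part $v$ of $\lambda$ satisfies $|v|\le\rho$, so (\ref{smooth}) gives
\[
U(\lambda-v)\ge U(\lambda)-N\rho^2-ND\rho^2.
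\]
The values of $v$ lie in a set of volume at most one, since $\rho\to0$. Deleting terms does not decrease the factor multiplying $e^U$ in (\ref{dens}). At most $2^D$ models give the same reduced model. Thus
\[
\tfrac12\le\Pi_0(\mathcal E)\le2^De^{2ND\rho^2}\,\Pi_0\{\U(M)=\U_p\}.
\]
Finally, $\Pi$ is $\Pi_0$ reweighted by $e^{-\gamma'|\U(M)|}$, so
\[
\Pi\{\U(M)\supsetneq\U_p\}\le\frac{e^{-\gamma'}}{\Pi_0\{\U(M)=\U_p\}}\le2^{D+1}e^{2ND\rho^2-\gamma'}.
\]
This tends to zero, because $D+ND\rho^2=o(\gamma')$. \hfill$\square$

{\it\bf Proof of Theorem 3:}

\underline{The distribution:} Let $k=\lfloor(\alpha\log_2N-1)/d\rfloor$. Choose disjoint blocks $B_1,\dots,B_k\subseteq\{1,\dots,P-1\}$, each of size $d$, and put
\[
\omega=(2^d-1)^{1/2},\quad u=\frac{W}{\omega k}\sum_{l=1}^k\chi_{B_l},\quad R=\mbox{Im}\prod_{l=1}^k(1+i\omega\chi_{B_l}),\quad\theta=(nN)^{-1/2}.
\]
The regression with log-odds $u$ has width $W$, and $|R|\le2^{dk/2}\le N^{\alpha/2}$.

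Densities will be taken relative to the uniform distribution. Let $q_*$ have density $e^{yu/2}/Z$, where $Z=\cosh^k\{W/(2\omega k)\}\to1$. This density lies between $e^{-W}$ and $e^W$. It belongs to a model $M_*\in\M_d$ with $O(\log N)$ terms, none involving $X_P$. Denote its parameter by $\lambda_*$ and its expectation by $E_*$.

Define $p=p_N$ by giving $Y$ the log-odds $u$, and the covariates the density
\[
\cosh(u/2)/Z+\theta x_PR.
\]
This is at least $1-o(1)$ everywhere, so $p\in\mathcal P(W)$ for large $N$. We can write $p=q_*(1+r)$, with $\|r\|_\infty\le2N^{(\alpha-1)/2}$. The stated properties of $p_N$ follow.

\underline{The induced association:} We have $E_*(yx_P)=0$, while
\[
\delta:=E_p(yx_P)=\theta I_k,\qquad I_k=E_0[R\tanh(u/2)].
\]
The $\chi_{B_l}$ are independent signs under $E_0$, and
\[
E_0[(1+i\omega\chi_{B_l})e^{\mp i\tau\chi_{B_l}}]=\cos\tau\pm\omega\sin\tau.
\]
So (\ref{tanh}) gives
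\begin{equation}
I_k=\int_0^\infty\frac{(\cos\tau+\omega\sin\tau)^k-(\cos\tau-\omega\sin\tau)^k}{\sinh\pi t}\,dt,\qquad\tau=\frac{tW}{\omega k}. \label{Ik}
\end{equation}
On $[0,\pi/2]$, let $\psi(\tau)=\log(\cos\tau+\omega\sin\tau)-\pi\omega\tau/W$. This is concave, with $\psi(0)=0$, $\psi'(0)=\omega(1-\pi/W)>0$ and $\psi'(\arctan\omega)<0$. It has a maximum $\psi_*>0$ at some $\tau_*\in(0,\arctan\omega)$. For $d=1$, $\psi_*=c(W)$.

The integrand in (\ref{Ik}) is non-negative for $\tau\le\pi/2$. Put $t_*=\omega k\tau_*/W$. On $[t_*,t_*+1]$ the first power is increasing, and the second is negligible relative to it. This interval contributes at least $e^{-\pi}e^{k\psi_*}$ for large $k$. The range $\tau>\pi/2$ contributes, in absolute value, at most
\[
C\,2^{dk/2}e^{-k\pi^2\omega/(2W)}=o\big(e^{k\psi(\arctan\omega)}\big)=o(e^{k\psi_*}).
\]
Consequently,
\begin{equation}
N^{-1/2+a_*-o(1)}\le\delta\le N^{(\alpha-1)/2},\qquad a_*=\frac{\alpha\psi_*}{d\log2}>0. \label{delta}
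\end{equation}

\underline{The competing models:} Let $\mathcal B$ be the set of $(M,\lambda)$ such that either $\{0,P\}\notin M$, or $M\in\M_d$ and $\lambda_{\{0,P\}}\le\delta/10$. We show that, with probability tending to one,
\begin{equation}
\Pi(\mathcal B)\le e^{-N\delta^2/5}. \label{goal}
\end{equation}
By (\ref{delta}), this proves (i) and (ii) for every $0<a<a_*$.

For given $(M,\lambda)$, write
\[
h=\log(q/q_*),\qquad \zeta=(E_0h^2)^{1/2},\qquad m=|M|+|M_*|+1.
\]
The function $h$ is a combination of at most $m$ of the $\chi_T$. Its coefficient vector has Euclidean norm $\zeta$, so $\|h\|_\infty\le\sqrt m\,\zeta$. We claim that, on $\mathcal B$,
\begin{equation}
(E_p-E_*)h\le\theta\sqrt m\,\zeta+\delta^2/10. \label{gain}
\end{equation}

Terms without $X_P$ have the same mean under $p$ and $q_*$. A covariate term $T\cup\{P\}$ has different means only if $T$ is a union of blocks. If it contains $l$ blocks, the squared difference is at most $\theta^2(2^d-1)^l$. Exactly $(2^d-1)^l$ subsets of $T\cup\{P\}$ contain $P$ and meet each of those blocks. They all belong to $M$ if $T\cup\{P\}$ does, and different $T$ give disjoint collections. The squared differences over the covariate terms of $M$ therefore sum to at most $\theta^2|M|$. The Cauchy--Schwarz inequality gives the first term of (\ref{gain}).

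Terms involving both $Y$ and $X_P$ occur on $\mathcal B$ only when $M\in\M_d$. They have the form $T\cup\{0,P\}$ with $|T|<d$, and their means differ by $\theta E_0[R\tanh(u/2)\chi_T]$. As $R\tanh(u/2)$ is a function of the $\chi_{B_l}$, this vanishes unless $T=\emptyset$. That term contributes $\lambda_{\{0,P\}}\delta\le\delta^2/10$, which proves (\ref{gain}).

Let $K=-E_*h=E_*(e^h-1-h)$. The inequality $e^z-1-z\ge z^2/(2+|z|)$ gives
\begin{equation}
K\ge e^{-W}\zeta^2/(2+\sqrt m\,\zeta). \label{KL}
\end{equation}

\underline{The numerator:} Let $L=e^{N\Eh h}$ be the likelihood ratio against $q_*$. Let $Q$ be the unnormalized prior, with weight $e^{-\gamma|M|-\gamma'|\U(M)|}\le1$ on model $M$. Then
\[
\Pi(\mathcal B)=\int_{\mathcal B}L\,dQ\Big/\int L\,dQ.
\]
Choose $\alpha'\in(\alpha,1/2)$, with $\alpha'>\alpha_0$ if the second alternative in (\ref{prior}) is used. We split the numerator into three parts.

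The first part contains the models with $|M|>N^{\alpha'}$. Under the second alternative there are none. Under the first, their total $Q$-mass is at most $2e^{-N^{\alpha'}}$. Factor $L$ as the likelihood ratio of $q$ to $p$ times that of $p$ to $q_*$. Under $p$, these have expectations $1$ and $(1+E_*r^2)^N\le e^{4N^\alpha}$. Two applications of Markov's inequality bound this part by $2N^2\exp(4N^\alpha-N^{\alpha'})\le1$, with probability tending to one.

For the remaining models, put $A=12e^W$ and $\zeta_M=A(nm/N)^{1/2}$. Since $n=N^{o(1)}$ and $\alpha'<1/2$, we have $\sqrt m\,\zeta_M\le1$ and $\zeta_M\le N^{-1/4}$ for all these models. By Hoeffding's inequality, with probability at least $1-2^{n+1}e^{-2n}\to1$,
\begin{equation}
\max_T|(\Eh-E_p)\chi_T|\le2(n/N)^{1/2}. \label{hoef}
\end{equation}

The second part has $\zeta\ge\zeta_M$. As $\zeta/(2+\sqrt m\,\zeta)$ is increasing, (\ref{KL}) gives $K\ge e^{-W}\zeta\zeta_M/3=4(nm/N)^{1/2}\zeta$. By (\ref{gain}) and (\ref{hoef}),
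\[
\log L\le N\{3(nm/N)^{1/2}\zeta+\delta^2/10-K\}\le N\delta^2/10-Anm.
\]
This part is at most $e^{N\delta^2/10}\sum_j(en)^je^{-Anj}\le2e^{N\delta^2/10}$.

The third part has $\zeta<\zeta_M$. Here $\|h\|_\infty\le1$, so $K\le e^W\zeta_M^2$. Since $n\|r\|_\infty\to0$, (\ref{gain}) gives
\[
E_pe^h=1+(E_p-E_*)h+E_*[r(e^h-1-h)]\le1+\delta^2/10+2Am/N.
\]
Hence $E_pL\le\exp(N\delta^2/10+2Am)$. Each coordinate of $\lambda$ lies within $\zeta_M$ of the corresponding coordinate of $\lambda_*$. Given $M$, this has prior probability at most $\zeta_M^{|M|}\le N^{-|M|/4}$. The expectation of the third part is therefore at most
\[
e^{N\delta^2/10+2A(|M_*|+1)}\sum_j(en\,e^{2A}N^{-1/4})^j\le N^Ce^{N\delta^2/10}.
\]
By Markov's inequality, with probability tending to one, the whole numerator is at most $\exp(N\delta^2/10+C\log N)$.

\underline{The denominator:} Add the terms $X_P$ and $YX_P$ to $M_*$, obtaining $M_1\in\M_d$. Consider the parameter that agrees with $\lambda_*$ except that $\lambda_{\{0,P\}}=\delta$. Under $q_*$ the sign $yx_P$ is uniform, so $h=\delta yx_P-\log\cosh\delta$. By (\ref{delta}) and (\ref{hoef}),
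\[
\log L\ge N\delta\{\delta-2(n/N)^{1/2}\}-N\delta^2/2\ge N\delta^2/3.
\]
Moving each of the $O(\log N)$ coordinates by at most $N^{-2}$ changes $\log L$ by at most one. This neighbourhood has $Q$-mass at least $\exp\{-C(\gamma+\gamma'+\log N)\log N\}$. The denominator is thus at least $\exp(N\delta^2/3-N^{o(1)})$. Since $N\delta^2\ge N^{2a_*-o(1)}$ and $\frac13-\frac1{10}>\frac15$, we obtain (\ref{goal}). \hfill$\square$

\section*{References}

\begin{list}{}{\setlength{\itemsep}{0cm}\setlength{\parsep}{0cm}\setlength{\leftmargin}{0.5cm}\setlength{\itemindent}{-0.5cm}}
\item Asmussen S, Edwards D (1983) Collapsibility and response variables in contingency tables. Biometrika 70:567-578
\item Bruck J, Smolensky R (1992) Polynomial threshold functions, $AC^0$ functions, and spectral norms. SIAM J Comput 21:33-42
\item Byrne SPJ, Dawid AP (2014) Retrospective-prospective symmetry in the likelihood and Bayesian analysis of case-control studies. Biometrika 101:189-204
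\item Castillo I, Rousseau J (2015) A Bernstein-von Mises theorem for smooth functionals in semiparametric models. Ann Stat 43:2353-2383
\item Castillo I, Schmidt-Hieber J, van der Vaart A (2015) Bayesian linear regression with sparse priors. Ann Stat 43:1986-2018
\item Della Pietra S, Della Pietra V, Lafferty J (1997) Inducing features of random fields. IEEE Trans Pattern Anal Mach Intell 19:380-393
\item Dellaportas P, Forster JJ (1999) Markov chain Monte Carlo model determination for hierarchical and graphical log-linear models. Biometrika 86:615-633
\item Dud\'ik M, Phillips SJ, Schapire RE (2007) Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. J Mach Learn Res 8:1217-1260
\item Edwards D, Havr\'anek T (1985) A fast procedure for model search in multidimensional contingency tables. Biometrika 72:339-351
\item Forster JJ (2010) Bayesian inference for Poisson and multinomial log-linear models. Stat Methodol 7:210-224
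\item Helson H, Kahane JP, Katznelson Y, Rudin W (1959) The functions which operate on Fourier transforms. Acta Math 102:135-157
\item Jing W, Papathomas M (2020) On the correspondence of deviances and maximum-likelihood and interval estimates from log-linear to logistic regression modelling. R Soc Open Sci 7:191483
\item Leeb H, P\"otscher BM (2005) Model selection and inference: facts and fiction. Econom Theory 21:21-59
\item Naor J, Naor M (1993) Small-bias probability spaces: efficient constructions and applications. SIAM J Comput 22:838-856
\item Ntzoufras I, Dellaportas P, Forster JJ (2003) Bayesian variable and link determination for generalised linear models. J Stat Plan Infer 111:165-180
\item Papathomas M (2018) On the correspondence from Bayesian log-linear modelling to logistic regression modelling with $g$-priors. Test 27:197-220
\item Rivoirard V, Rousseau J (2012) Bernstein-von Mises theorem for linear functionals of the density. Ann Stat 40:1489-1523
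\item Stern RB, Gong R, Kadane JB, Schervish MJ, Seidenfeld T (2026) Posterior invariance of multiplicative contrasts under margin constraints in contingency tables. arXiv:2604.24490
\item Vinciotti V, Wit EC (2026) Loglinear modelling of huge contingency tables. arXiv:2603.07288
\end{list}

\end{document}
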